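# Line search interior point methods that keep the linearized constraints: where they must stall and where they need not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior point methods whose directions satisfy the linearized constraints can stall at infeasible points, as Wächter and Biegler showed, and robust methods have since been sought outside this class. We construct a method inside the class whose only obstruction is a failure of the Mangasarian–Fromovitz condition. For twice continuously differentiable data, a fixed barrier parameter and bounded iterates, the constraint residuals converge. Either every limit point is a KKT point of the barrier problem, or the condition fails at a limit point for the constraints shifted by the limiting residual. In the second case it fails at every limit point if that residual is nonzero or if there are no equality constraints. For inequality constraints, the usual slack reset makes all these points Pareto-stationary for the violations. Another explicit reset makes them Fritz-John points or stationary points of the largest violation. A nearly feasible or nearly singular iterate is reached in $O(\epsilon^{-2})$ iterations. Conversely, singular points that satisfy a rank, a sign and a concavity condition trap every method of the class, with the usual reset or without a reset.

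**Key words:** nonlinear programming, interior point methods, global convergence, slack reset, Mangasarian–Fromovitz condition

## 1. Introduction

This paper concerns the problem

$$\min\ f(x)\quad\text{s.t.}\quad c_i(x)\le0\ \ (i\in\mathcal I),\qquad c_i(x)=0\ \ (i\in\mathcal E),\tag{1.1}$$

where $\mathcal I=\{1,\dots,m\}$ with $m\ge1$, the finite set $\mathcal E$ may be empty, and all functions are twice continuously differentiable on $\Re^n$. An interior point method (IPM) works on the barrier problem

$$\min\ \psi(z):=f(x)-\mu\sum_{i=1}^m\ln y_i\quad\text{s.t.}\quad r(z):=c(x)+y=0,\tag{1.2}$$

where $z=(x,y)$ and $y>0$. We keep $\mu>0$ fixed. Vectors indexed by $\mathcal I$ are padded with zeros when added to vectors indexed by $\mathcal I\cup\mathcal E$. We write $g=\nabla f$, $A=\nabla c$, $Y=\operatorname{diag}(y)$ and $e$ for the vector of ones. An index $k$ means evaluation at the $k$th iterate, and $\|\cdot\|$ is the Euclidean norm.

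Given inequality multipliers $\lambda$, with $\Lambda=\operatorname{diag}(\lambda)$, and an approximate Lagrangian Hessian $B$, the primal-dual Newton equations for a direction $d$ and new multipliers $\nu$ are

$$Bd_x+A\nu=-g,\qquad \Lambda d_y+Y\nu_{\mathcal I}=\mu e,\qquad A^\top d_x+d_y=-r.\tag{1.3}$$

Line search methods based on (1.3) fit the following scheme.

**Algorithm 1.1** *(The model algorithm)*

**Step 1** Choose $x^0$, $y^0>0$ and $\xi\in(0,1)$. Set $k:=0$.

**Step 2** Choose any $d^k$ with $r^k+A_k^\top d_x^k+d_y^k=0$.

**Step 3** Choose $\alpha_k\in(0,1]$ with $\hat y:=y^k+\alpha_kd_y^k\ge\xi y^k$. Set $x^{k+1}:=x^k+\alpha_kd_x^k$.

**Step 4** For $i\in\mathcal I$, define $y_i^{k+1}$ by one of the following rules, fixed for the whole run:

$$\text{(R0)}\ \ \hat y_i,\qquad\text{(R1)}\ \ \max\{\hat y_i,\,-c_i(x^{k+1})\},\qquad\text{(R2)}\ \ \|c(x^{k+1})+\hat y\|_\infty-c_i(x^{k+1}).$$

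Increase $k$ by one and return to Step 2.

With (R0) this is the class studied by Wächter and Biegler [17]. They proved that all its members fail, from suitable starting points, on the constraints

$$-x^2-a\le0,\qquad -x+b\le0.\tag{1.4}$$

The phenomenon is examined further in [1, 3]. Rule (R1) is the slack reset of Byrd, Gilbert and Nocedal [2]. Liu and Sun [14] report that such a reset repairs some failures but not that of (1.4). Their theorem for the Newton direction allows an infeasible limit point about which nothing is known, and they obtain stationarity only after changing the last equation of (1.3).

Other remedies also leave the class. They use trust regions [2], auxiliary steps [7, 13], penalized Newton equations [6], or a restoration phase [18]. Within the class, the results for nonconvex problems known to us assume linear independence, nonsingularity of the Newton matrix in the limit, or bounded multipliers (see, e.g., [8]).

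This leaves open how much of the failure is inherent in Algorithm 1.1, and what a slack reset achieves. Our answer uses the following notion. A pair $(x,y)$ with $y\ge0$ is *singular* if

$$A(x)\nu=0,\qquad\nu_{\mathcal I}\ge0,\qquad y^\top\nu_{\mathcal I}=0\qquad\text{for some }\nu\ne0.\tag{1.5}$$

Equivalently, the Mangasarian–Fromovitz constraint qualification (MFCQ) fails at $x$ for the shifted system $c_{\mathcal I}\le\bar r_{\mathcal I}$, $c_{\mathcal E}=\bar r_{\mathcal E}$, where $\bar r=c(x)+y$.

Algorithm 2.1 below is an instance of Algorithm 1.1. Its directions solve (1.3) after $B$ and $\lambda$ have been multiplied by one scalar $\omega_k\in(0,1]$. It stops only at a singular pair. On every infinite run with $\{x^k\}$ bounded, $r^k$ converges to some $r^*$, and one of the following holds.

(a) Eventually $\omega_k=1$, and every limit point is a KKT point of (1.2).

(b) Some limit point is singular. If $r^*\ne0$ or $\mathcal E=\emptyset$, every limit point is singular.

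The reset decides what (b) says about $x$. For $\mathcal E=\emptyset$, every limit point $x^*$ in case (b) has the following property.

| Reset | Zero is a convex combination of the gradients of |
|---|---|
| (R0) | all the constraints |
| (R1) | the violated or active constraints |
| (R2) | the constraints attaining $\max_ic_i(x^*)$, and this maximum is nonnegative |

The last line is the alternative between KKT, Fritz-John and infeasible stationary points sought in [14], with the maximum norm as the measure of violation. It holds here for all limit points rather than one, with multipliers of the correct sign, and with the linearized constraints intact. For convex constraints with a Slater point, case (b) cannot occur even under (R0).

We also prove a converse for the first two lines. Under a rank, a sign and a concavity condition, a singular point traps every instance of Algorithm 1.1. The failures on (1.4) discussed in Section 2 are special cases.

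The closest earlier work is the one-phase method of Hinder and Ye [10]. It keeps the residual on a fixed ray, as (R2) does when $\mathcal E=\emptyset$, and finds an approximate certificate of optimality, infeasibility or unboundedness. It relies on nonlinear slack updates and on centering steps that leave the residual unchanged, so it lies outside the class of [17]. Its guarantee concerns the point at which it terminates.

Section 2 states the algorithm and returns to (1.4). Section 3 proves the basic alternative and the iteration bounds. Section 4 extends the alternative to all limit points. Section 5 proves the converse.

## 2. The algorithm and an example

We use the merit function

$$\phi(z;\rho)=\psi(z)+\rho\|r(z)\|_\infty.\tag{2.1}$$

For $\lambda^k>0$ and a positive definite matrix $B_k$, put

$$H_k=\operatorname{diag}(B_k,\,Y_k^{-1}\Lambda_k),\qquad\|s\|_k=(s^\top H_ks)^{1/2},\qquad J_ks=A_k^\top s_x+s_y.$$

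For $\omega\in[0,1]$, let $(s^k(\omega),\nu^k(\omega))$ solve

$$H_ks+J_k^\top\nu=-\nabla\psi(z^k),\qquad J_ks=-\omega r^k.\tag{2.2}$$

For $\omega=1$ this is (1.3). If the equality gradients are linearly independent, then $J_k$ has full row rank. The solution is then unique and affine in $\omega$, and we write $s^k(\omega)=t^k+\omega v^k$.

**Algorithm 2.1**

**Step 1** Choose $x^0$, $y^0>0$, $\rho_0\ge1$, $\xi,\sigma\in(0,1)$, $0<\beta_1\le\beta_2$ and $0<\gamma_1\le\gamma_2$. Choose one of (R0)–(R2) and apply it to $(x^0,y^0)$. Set $\tau:=\frac13\sqrt{\mu/\beta_2}$ and $k:=0$.

**Step 2** If the vectors $\nabla c_i(x^k)$, $i\in\mathcal E$, are linearly dependent, stop: $z^k$ is singular. Otherwise choose any $\lambda^k\in\Re^m$ and any symmetric $B_k$ with

$$\beta_1\mu e\le Y_k\lambda^k\le\beta_2\mu e,\qquad\gamma_1\rho_kI\preceq B_k\preceq\gamma_2\rho_kI,\tag{2.3}$$

and solve (2.2) for $\omega=0$ and $\omega=1$.

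**Step 3** Let $\omega_k$ be the largest $\omega\in(0,1]$ with

$$\omega\|v^k\|_k\le\tau,\qquad\omega\,\nabla\psi(z^k)^\top v^k\le\tau^2/2.\tag{2.4}$$

Set $s^k:=s^k(\omega_k)$ and $\nu^k:=\nu^k(\omega_k)$. Call the iteration *centered* if $\|t^k\|_k\le\tau$, and *off-center* otherwise.

**Step 4** If the iteration is centered and $\max\{\|\nu^k(0)\|_1,\|\nu^k\|_1\}>\rho_k/2$, call it *null*, set $\rho_{k+1}:=2\rho_k$ and $z^{k+1}:=z^k$, and go to Step 6. Otherwise set $\rho_{k+1}:=\rho_k$.

**Step 5** Put $\pi_k:=-\nabla\psi(z^k)^\top s^k+\rho_k\omega_k\|r^k\|_\infty$. Let $\delta_k$ be the largest $\delta\in\{1,\frac12,\frac14,\dots\}$ such that

$$y^k+\delta s_y^k\ge\xi y^k,\qquad\phi(z^k+\delta s^k;\rho_k)\le\phi(z^k;\rho_k)-\sigma\delta\pi_k,\tag{2.5}$$

and, if the iteration is off-center,

$$\psi(z^k+\delta s^k)\le\psi(z^k)+\sigma\delta\,\nabla\psi(z^k)^\top s^k.\tag{2.6}$$

Obtain $z^{k+1}$ by applying the reset to $z^k+\delta_ks^k$.

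**Step 6** Increase $k$ by one and return to Step 2.

**Remark 1.** Put $d^k=s^k/\omega_k=v^k+t^k/\omega_k$ and $\alpha_k=\delta_k\omega_k$. Then $(d^k,\nu^k)$ solves (1.3) with $B=\omega_kB_k$ and $\lambda=\omega_k\lambda^k$. A null iteration only restarts the computation of the direction. Hence Algorithm 2.1 is an instance of Algorithm 1.1. Each iteration needs one factorization and two solves.

**Remark 2.** When the Newton direction gives too little descent, the usual response is to raise $\rho$. This lets the slacks approach zero at a point that may have no stationarity property. Algorithm 2.1 lengthens the tangential component $t^k$ instead, and raises $\rho$ only at centered iterations, where the inequality multipliers are positive. Multiplying the residual by a scalar goes back to Powell [15] and Vardi [16]. Raising the penalty parameter only when a step is small is done, for example, in [6].

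**Remark 3.** Conditions (2.3) can always be met. For example, project any multiplier estimate onto the box, and clip the eigenvalues of any Hessian approximation. When $\{\rho_k\}$ is bounded, they reduce to conditions (2.15) and Assumption 3.1(3) of [14].

As an example, take the constraints (1.4). Their singular pairs are those with $x<0$ and $y=0$, and those with $x=0$ and $y_1=0$.

For $(a,b)=(1,5)$, the run in [14, Table 1] approaches $x\approx-3.58$, $y=0$. This pair is singular, although the first constraint holds strictly everywhere. Rule (R1) forces $y_1\ge1+x^2$ and so excludes every singular limit.

For $(a,b)=(-1,2)$, rule (R1) still allows the singular pairs with $-1\le x\le0$. Rule (R2) gives $y_1-y_2=x^2-x+1\ge3/4$ and excludes them all.

By Theorem 3.6, every bounded run of Algorithm 2.1 therefore has only KKT limit points, with (R1) on the first instance and with (R2) on the second. By Theorem 5.1, no method can guarantee this with (R0) on the first instance or with (R1) on the second.

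## 3. Convergence analysis of Algorithm 2.1

The following assumption is in force in Sections 3 and 4.

**Assumption 3.1** *Algorithm 2.1 does not stop, and $\{x^k\}$ is bounded.*

Let $G$ be a bound on $\|g^k\|$, and put $\Gamma=(G^2/\gamma_1+m\mu/\beta_1)^{1/2}$. By (2.3),

$$|\nabla\psi(z^k)^\top s|\le\Gamma\|s\|_k,\qquad\gamma_1\rho_k\|s_x\|^2+\beta_1\mu\|Y_k^{-1}s_y\|^2\le\|s\|_k^2\qquad\text{for all }s.\tag{3.1}$$

Let $\Omega$ be a closed ball containing all points within distance $(\Gamma+\tau)/\sqrt{\gamma_1}$ of some $x^k$. Let $L$ bound the norms of the Hessians of $f$ and of all $c_i$ on $\Omega$. The letter $C$ denotes positive constants that are independent of $k$ and may change from line to line.

We measure nearness to singularity by

$$\chi(x,y)=\min\{\|A(x)\nu\|+y^\top\nu_{\mathcal I}:\ \nu_{\mathcal I}\ge0,\ \|\nu\|_1=1\},\qquad\chi_k=\chi(z^k).$$

For $y\ge0$ this function is continuous and nonnegative, and it vanishes exactly at the singular pairs.

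The first lemma describes the multipliers.

**Lemma 3.2** *Let $\nu$ be $\nu^k(0)$ or $\nu^k$. Then $\|s^k\|_k\le\Gamma+\tau$, and*

$$\|g^k+A_k\nu\|\le\sqrt{\gamma_2\rho_k}\,\|s^k\|_k,\qquad\|Y_k\nu_{\mathcal I}-\mu e\|\le\sqrt{\beta_2\mu}\,\|s^k\|_k.\tag{3.2}$$

*At a centered iteration,*

$$\tfrac12\mu e\le Y_k\nu_{\mathcal I}\le\tfrac32\mu e,\qquad\chi_k\|\nu\|_1\le G+\tfrac32m\mu+\sqrt{\gamma_2\rho_k}\,\|s^k\|_k.\tag{3.3}$$

*At a null iteration, $\chi_k\le C/\sqrt{\rho_k}$.*

**Proof.** We omit $k$ except in the norm. By (2.2),

$$Ht+J^\top\nu(0)=-\nabla\psi,\quad Jt=0,\qquad Hv+J^\top(\nu(1)-\nu(0))=0,\quad Jv=-r.$$

Taking inner products with $t$ and $v$ gives

$$t^\top Hv=0,\quad\nabla\psi^\top t=-\|t\|_k^2,\quad\nabla\psi^\top v=\nu(0)^\top r,\quad\|v\|_k^2=(\nu(1)-\nu(0))^\top r.\tag{3.4}$$

Thus $\|s\|_k^2=\|t\|_k^2+\omega^2\|v\|_k^2$. Also $\|t\|_k\le\Gamma$ by (3.1), so (2.4) gives $\|s\|_k\le\Gamma+\tau$.

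The first equation of (2.2) reads $g+A\nu=-Bs_x$ and $Y\nu_{\mathcal I}-\mu e=-\Lambda s_y$, with $t$ in place of $s$ when $\nu=\nu(0)$. Now (3.2) follows from (2.3) and $\|t\|_k\le\|s\|_k$.

At a centered iteration $\|s\|_k\le\sqrt2\,\tau$, so the second bound in (3.2) is at most $\sqrt2\mu/3<\mu/2$. This proves the first part of (3.3). In particular $\nu_{\mathcal I}>0$, and the second part follows from the definition of $\chi$. At a null iteration one of the two multipliers has $\|\nu\|_1>\rho_k/2$, which gives the last claim. ■

Since $\chi$ is positive at any iterate where the algorithm does not stop, the last claim also shows that every string of consecutive null iterations is finite.

Call an iteration *plain* if it is centered, is not null, and has $\omega_k=1$. Every other non-null iteration predicts a fixed amount of decrease.

**Lemma 3.3** *At a non-null iteration,*

$$\pi_k\ge\tfrac14\big(\|s^k\|_k^2+\rho_k\omega_k\|r^k\|_\infty\big),\tag{3.5}$$

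*and $\pi_k\ge\tau^2/2$ unless the iteration is plain. At an off-center iteration,*

$$-\nabla\psi(z^k)^\top s^k\ge\max\{\tfrac12\tau^2,\ \tfrac14\|s^k\|_k^2\}.\tag{3.6}$$

**Proof.** Suppose that $\|t\|_k>\tau$. By (2.4) and (3.4),

$$-\nabla\psi^\top s\ge\|t\|_k^2-\tfrac12\tau^2\ge\tfrac12\|t\|_k^2,\qquad\|s\|_k^2\le2\|t\|_k^2.$$

This proves all the claims for off-center iterations.

Suppose that the iteration is centered and not null. Both multipliers then have 1-norm at most $\rho/2$, and (3.4) gives

$$\omega\nabla\psi^\top v\le\tfrac12\rho\omega\|r\|_\infty,\qquad\omega^2\|v\|_k^2=\omega(\nu(\omega)-\nu(0))^\top r\le\rho\omega\|r\|_\infty.\tag{3.7}$$

The first inequality yields $\pi\ge\|t\|_k^2+\frac12\rho\omega\|r\|_\infty$, and the second then yields (3.5). If $\omega<1$, one of the inequalities (2.4) is an equality. In either case (3.7) gives $\rho\omega\|r\|_\infty\ge\tau^2$, and so $\pi\ge\tau^2/2$. ■

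The step size $\alpha_k$ may be tiny, but the factor $\delta_k$ is bounded away from zero.

**Lemma 3.4** *There is $\bar\delta>0$ such that $\delta_k\ge\bar\delta$ at every non-null iteration. At such an iteration,*

$$\phi(z^{k+1};\rho_k)\le\phi(z^k;\rho_k)-\sigma\bar\delta\pi_k,\qquad\psi(z^{k+1})\le\psi(z^k)+C\|s^k\|_k.\tag{3.8}$$

*At an off-center iteration, $\psi(z^{k+1})\le\psi(z^k)-\sigma\bar\delta\tau^2/2$.*

**Proof.** By (3.1) and Lemma 3.2, all trial points $x+\delta s_x$ lie in $\Omega$. Moreover, $y+\delta s_y\ge\xi y$ whenever $\delta\le(1-\xi)\sqrt{\beta_1\mu}/(\Gamma+\tau)$.

Let $\delta\in(0,1]$ satisfy $y+\delta s_y\ge\xi y$. We have $-\ln(1+u)\le-u+u^2/(2\xi^2)$ for $1+u\ge\xi$, and

$$\|r(z+\delta s)-(1-\delta\omega)r(z)\|_\infty\le\tfrac12L\delta^2\|s_x\|^2.\tag{3.9}$$

With $K=L/\gamma_1+1/(2\xi^2\beta_1)$, Taylor's theorem, (3.1) and $\rho\ge1$ give

$$\psi(z+\delta s)\le\psi(z)+\delta\nabla\psi^\top s+K\delta^2\|s\|_k^2,\qquad\phi(z+\delta s;\rho)\le\phi(z;\rho)-\delta\pi+K\delta^2\|s\|_k^2.$$

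By Lemma 3.3, (2.5) and, where required, (2.6) hold if in addition $\delta\le(1-\sigma)/(4K)$. This proves the existence of $\bar\delta$. The first inequality above also bounds the increase of $\psi$ by $(\Gamma+K(\Gamma+\tau))\|s\|_k$.

Finally, no reset decreases a slack or increases $\|r\|_\infty$. Hence no reset increases $\psi$ or $\phi$, and the remaining claims follow. ■

The first part of the next lemma adapts an argument used in [2, 14].

**Lemma 3.5** *The sequence $\{y^k\}$ is bounded, so $\psi(z^k)\ge\psi_{\rm low}$ for a constant $\psi_{\rm low}$. Put*

$$\Phi_k=\phi(z^k;\rho_k)-\psi_{\rm low}\ge0.$$

*Then $\Phi_k/\rho_k$ is nonincreasing,*

$$\sum_{k\ \text{non-null}}\pi_k/\rho_k\le\Phi_0/(\rho_0\sigma\bar\delta),\tag{3.10}$$

*and $r^k$ converges to a vector $r^*$.*

**Proof.** For $x\in\Omega$ and $y>0$ we have $y_i\le\|r(z)\|_\infty+C$. Therefore $\psi(z)+\frac12\|r(z)\|_\infty$ has a lower bound $\ell$ on this set. Consider

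$$\frac{\phi(z^k;\rho_k)-\ell}{\rho_k-\frac12}=\|r^k\|_\infty+\frac{\psi(z^k)+\frac12\|r^k\|_\infty-\ell}{\rho_k-\frac12}.$$

The left side shows that this quantity does not increase at a non-null iteration. The right side shows that it does not increase at a null iteration, and that it bounds $\|r^k\|_\infty$. Hence $\{r^k\}$ and $\{y^k\}$ are bounded.

The same reasoning applies to $\Phi_k/\rho_k=\|r^k\|_\infty+(\psi(z^k)-\psi_{\rm low})/\rho_k$. Summing (3.8) after division by $\rho_k$ gives (3.10).

Each reset acts on the residual through a map $P$ that is idempotent, positively homogeneous and 1-Lipschitz in $\|\cdot\|_\infty$. Since $r^k=Pr^k$, the vector $(1-\alpha_k)r^k$ is fixed by $P$. At a non-null iteration, (3.9), (3.1) and (3.5) therefore give

$$\|r^{k+1}-r^k\|_\infty\le\omega_k\|r^k\|_\infty+\tfrac12L\|s_x^k\|^2\le C\pi_k/\rho_k.$$

These numbers are summable by (3.10). ■

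We can now prove the basic alternative.

**Theorem 3.6** *Under Assumption 3.1, with any of the three resets, exactly one of the following holds.*

*(a) $\{\rho_k\}$ is bounded, all but finitely many iterations are plain, $\{y^k\}$ is componentwise bounded away from zero, and every limit point of $\{z^k\}$ is a KKT point of (1.2).*

*(b) $\rho_k\to\infty$, and every limit point of the subsequence of null iterations is singular.*

**Proof.** If $\{\rho_k\}$ is unbounded, there are infinitely many null iterations, and $\chi_k\to0$ along them by Lemma 3.2. This is (b).

Otherwise $\rho_k$ is eventually constant, and $\pi_k\to0$ by (3.10). By Lemma 3.3 the iterations are eventually plain, $\|s^k\|_k\to0$ and $r^k\to0$. The values $\psi(z^k)\le\phi(z^k;\rho_k)$ are bounded above and $\{z^k\}$ is bounded, so the slacks stay away from zero. Finally, $\|\nu^k\|_1\le\rho_k/2$ for large $k$. Passing to the limit in (3.2) along a subsequence gives the KKT conditions. ■

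The same estimates count iterations. Define the KKT error

$$E_k=\max\{\|g^k+A_k\nu^k\|,\ \|Y_k\nu^k_{\mathcal I}-\mu e\|,\ \|r^k\|_\infty\}.$$

**Theorem 3.7** *Let Assumption 3.1 hold, let $\kappa,\epsilon\in(0,1]$, and suppose that $\chi_k>\kappa$ for all $k<N$. Among these $N$ iterations,*

*(i) at most $C\kappa^{-2}$ are not plain;*

*(ii) at most $C(\kappa^{-2}+\epsilon^{-1})$ have $\|r^k\|_\infty>\epsilon$;*

*(iii) at most $C\kappa^{-4}\epsilon^{-2}$ have $E_k>\epsilon$.*

*Here $C$ depends only on the parameters of the algorithm, on $m$, $\mu$, $G$, $L$ and $\phi(z^0;\rho_0)$, and on lower bounds for $f$ and $c_{\mathcal I}$ on $\Omega$.*

**Proof.** By Lemma 3.2, a null iteration with $\chi_k>\kappa$ has $\rho_k\le C\kappa^{-2}$. Hence $\rho_k\le\bar\rho:=C\kappa^{-2}$ for all $k\le N$, and at most $\log_2\bar\rho$ of the iterations are null. Every other iteration that is not plain contributes at least $\tau^2/(2\bar\rho)$ to (3.10). This proves (i).

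A plain iteration contributes at least $\frac14(\|s^k\|_k^2/\bar\rho+\|r^k\|_\infty)$. This exceeds $\epsilon/4$ if $\|r^k\|_\infty>\epsilon$. By (3.2), it exceeds $\epsilon^2/(C\bar\rho^2)$ if $E_k>\epsilon$. Claims (ii) and (iii) follow. ■

In particular, an iterate with $\|r^k\|_\infty\le\kappa^2$ or $\chi_k\le\kappa$ appears within $O(\kappa^{-2})$ iterations. Each iteration uses a bounded number of function evaluations. Bounds of this order are known for methods of other types [5, 12].

The exponent is optimal in the following sense. By [4], in sufficiently high dimension, a deterministic first-order method needs at least a constant times $LD\kappa^{-2}$ evaluations, in the worst case, to reach $\|\nabla F\|\le\kappa$ for a smooth $F$ with $L$-Lipschitz gradient and $F(0)-\inf F\le D$. Take $f=0$ and the single inequality constraint $c=F-F(0)+D+1\ge1$. Then $\|r\|_\infty>1$ and $\chi\ge\|\nabla F\|$ everywhere, and the proof above applies with $\Omega=\Re^n$ and a constant independent of $n$.

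## 4. A refined analysis covering all limit points

Theorem 3.6(b) does not describe the iterates between two null iterations. We now show that they cannot cross a region where $\chi$ is bounded away from zero. Two preliminary facts are needed.

**Lemma 4.1** *For all $k$, $\psi(z^k)-\psi_{\rm low}\le C(1+\ln\rho_k)$.*

**Proof.** At a centered non-null iteration, (3.3) and $\|\nu^k\|_1\le\rho_k/2$ give $y_i^k\ge\mu/\rho_k$. By (3.8), $\psi(z^{k+1})\le C+m\mu\ln\rho_k$. No other iteration increases $\psi$, and $\rho_k$ never decreases. ■

**Lemma 4.2** *Suppose that $\rho_k\to\infty$. If $r^*\ne0$ or $\mathcal E=\emptyset$, then $\Phi_k\to\infty$.*

**Proof.** If $r^*\ne0$, use $\Phi_k\ge\rho_k\|r^k\|_\infty$. Let $\mathcal E=\emptyset$. At a null iteration $j$, (3.3) gives $\min_iy_i^j<3m\mu/\rho_j$. Since $\{z^j\}$ is bounded, $\psi(z^j)\to\infty$ along the null iterations. For any $k$, let $j\ge k$ be the next null iteration. Then $\Phi_k\ge\Phi_j\ge\psi(z^j)-\psi_{\rm low}$. ■

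The next lemma is the main estimate. As in the Łojasiewicz argument for gradient trajectories (see [11]), we bound a length by an integral over merit values. No analyticity is needed, because the logarithmic barrier supplies the required inequality.

**Lemma 4.3** *Suppose that $\rho_k\to\infty$ and $\Phi_k\to\infty$. For all $\kappa,R>0$ there is $k_0$ with the following property. If $k_0\le k_1<k_2$ and $\chi_k\ge\kappa$ for $k_1\le k<k_2$, then none of these iterations is null, and*

$$\sum_{k=k_1}^{k_2-1}\|x^{k+1}-x^k\|\le R.$$

**Proof.** Constants may now depend on $\kappa$, but not on $k_1$ or $k_2$. By Lemma 3.2, none of the iterations is null if $k_0$ is large. Hence $\rho_k$ has a common value $\rho$ for $k_1\le k\le k_2$. By (3.5) and (3.8),

$$\Delta_k:=\Phi_k-\Phi_{k+1}\ge\big(\|s^k\|_k^2+\rho\omega_k\|r^k\|_\infty\big)/C.\tag{4.1}$$

By (3.1), it suffices to show that the sum of $\|s^k\|_k/\sqrt\rho$ tends to zero as $k_1\to\infty$, uniformly in $k_2$.

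We treat the centered iterations first. For such an iteration put $\eta=\min_iy_i^k$. By (3.3) and $\chi_k\ge\kappa$, there is a constant $C_1$ with

$$1/\eta\le2\|\nu^k\|_1/\mu\le C_1\big(1+\sqrt\rho\,\|s^k\|_k\big).\tag{4.2}$$

Since $\Phi_k=(\psi(z^k)-\psi_{\rm low})+\rho\|r^k\|_\infty$, at least one of the following cases occurs.

*Case (i): $\psi(z^k)-\psi_{\rm low}\ge\Phi_k/2$.* Since $\psi(z^k)\le C-m\mu\ln\eta$, we have $\eta\le C\exp(-\Phi_k/(2m\mu))$. For large $k_0$ this gives $C_1\eta\le\frac12$, and then (4.2) gives $1\le2C_1\eta\sqrt\rho\,\|s^k\|_k$. With (4.1),

$$\frac{\|s^k\|_k}{\sqrt\rho}\le2C_1\eta\|s^k\|_k^2\le C\exp\Big(-\frac{\Phi_k}{2m\mu}\Big)\Delta_k.\tag{4.3}$$

*Case (ii): $\rho\|r^k\|_\infty\ge\Phi_k/2$.* Taking $\nu_{\mathcal I}=0$ in the definition of $\chi$ shows that the matrix of equality gradients, if present, has least singular value at least $\kappa$. So we can solve $J_kw=-r^k$ with $\|w\|\le C\|r^k\|_\infty$: choose $w_x$ to satisfy the equality rows, and then $w_y$ to satisfy the others.

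The vector $v^k$ is the solution of least $\|\cdot\|_k$-norm, because $H_kv^k$ lies in the range of $J_k^\top$. Also $1/\eta\le C\sqrt\rho$ by (4.2). Therefore (2.3) gives

$$\|v^k\|_k\le\|w\|_k\le C(\sqrt\rho+1/\eta)\|r^k\|_\infty\le C\sqrt\rho\,\|r^k\|_\infty.$$

By (2.4) and (3.1), either $\omega_k=1$ or $\omega_k\|v^k\|_k\ge\min\{\tau,\tau^2/(2\Gamma)\}$. Hence $\rho\omega_k\|r^k\|_\infty\ge\min\{\Phi_k,\sqrt\rho\}/C$. Since $\|s^k\|_k$ is bounded, (4.1) yields

$$\frac{\|s^k\|_k}{\sqrt\rho}\le C\Big(\frac1\rho+\frac1{\sqrt\rho\,\Phi_k}\Big)\Delta_k.\tag{4.4}$$

In both cases $\|s^k\|_k/\sqrt\rho\le Ch(\Phi_k)\Delta_k$, where

$$h(u)=\exp\Big(-\frac u{2m\mu}\Big)+\frac1\rho+\frac1{\sqrt\rho\,u}$$

is decreasing. Let $S$ be the sum of $\|s^k\|_k$ over the centered iterations with $k_1\le k<k_2$. We may assume that $\Phi_{k_2}\ge1$. Then

$$\frac S{\sqrt\rho}\le C\int_{\Phi_{k_2}}^{\Phi_{k_1}}h(u)\,du\le C\left[\exp\Big(-\frac{\Phi_{k_2}}{2m\mu}\Big)+\Big(\frac{\Phi_{k_1}}{\rho_{k_1}}-\frac{\Phi_{k_2}}{\rho_{k_2}}\Big)+\frac{\ln\Phi_{k_1}}{\sqrt\rho}\right].\tag{4.5}$$

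Each term tends to zero as $k_1\to\infty$, uniformly in $k_2$. The first does so because $\Phi_k\to\infty$, the second because $\Phi_k/\rho_k$ converges, and the third because $\Phi_{k_1}\le C\rho$.

It remains to treat the off-center iterations. Let $N$ be their number. By Lemma 3.4,

$$\psi_{\rm low}\le\psi(z^{k_2})\le\psi(z^{k_1})+CS-N\sigma\bar\delta\tau^2/2.$$

Lemma 4.1 now gives $N\le C(1+\ln\rho+S)$. These iterations therefore contribute at most

$$\frac{N(\Gamma+\tau)}{\sqrt\rho}\le C\,\frac{1+\ln\rho+S}{\sqrt\rho},$$

which also tends to zero. ■

This yields the main result.

**Theorem 4.4** *Let Assumption 3.1 hold, with any of the three resets, and let $\rho_k\to\infty$. If $r^*\ne0$ or $\mathcal E=\emptyset$, then every limit point of $\{z^k\}$ is singular. That is, every limit point of $\{x^k\}$ satisfies*

$$c_{\mathcal I}(x)\le r^*_{\mathcal I},\qquad c_{\mathcal E}(x)=r^*_{\mathcal E},$$

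*and MFCQ for this system fails there.*

**Proof.** By Lemma 4.2, Lemma 4.3 applies. Suppose that a limit point $(x^*,y^*)$ has $\chi(x^*,y^*)=2\kappa>0$. We have $y^k=r^k_{\mathcal I}-c_{\mathcal I}(x^k)$ and $r^k\to r^*$. Hence there is $R>0$ such that $\chi_k\ge\kappa$ for all large $k$ with $\|x^k-x^*\|\le2R$.

Choose a large $k_1$ with $\|x^{k_1}-x^*\|\le R$. By Lemma 4.3 and induction, all later iterates lie within $2R$ of $x^*$, and no later iteration is null. This contradicts $\rho_k\to\infty$. ■

We now read off the effect of the resets. The *extended MFCQ* holds at a point $x$, feasible or not, if the equality gradients are linearly independent and some $d$ orthogonal to them satisfies $\nabla c_i(x)^\top d<0$ for all $i\in\mathcal I$ with $c_i(x)\ge0$. For $\mathcal E=\emptyset$, its failure means that no direction improves all violated and active constraints to first order. We then call $x$ *Pareto-stationary* for the violations.

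**Corollary 4.5** *Let Assumption 3.1 hold.*

*(i) With (R1), case (a) of Theorem 3.6 holds if the extended MFCQ holds at every limit point of $\{x^k\}$. If $\mathcal E=\emptyset$, either case (a) holds or every limit point of $\{x^k\}$ is Pareto-stationary.*

*(ii) With (R2) and $\mathcal E=\emptyset$, either case (a) holds, or every limit point of $\{x^k\}$ is a feasible Fritz-John point of (1.1) at which MFCQ fails, or every limit point is an infeasible stationary point of $\max_ic_i$.*

*(iii) Let $c_{\mathcal I}$ be convex, let $c_{\mathcal E}$ be affine with independent gradients, and let some $\bar x$ satisfy $c_{\mathcal I}(\bar x)<0$ and $c_{\mathcal E}(\bar x)=0$. Then case (a) holds with any of the three resets, whether or not $f$ is convex.*

**Proof.** Suppose that $\rho_k\to\infty$. Let $(x^*,y^*)$ be a singular limit point, with $\nu$ as in (1.5). Then $c_i(x^*)=r_i^*$ whenever $\nu_i\ne0$.

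(i) Rule (R1) gives $r^*_{\mathcal I}\ge0$. So $\nu_{\mathcal I}$ is supported on violated or active constraints, and the extended MFCQ fails at $x^*$. Apply Theorems 3.6 and 4.4.

(ii) Rule (R2) gives $r^*=\theta e$ with $\theta\ge0$. Thus $c(x^*)\le\theta e$, with equality on the support of $\nu$. It follows that $\max_ic_i(x^*)=\theta$, and zero is a convex combination of the gradients of the constraints attaining the maximum. By Theorem 4.4 this applies to every limit point. The two alternatives are $\theta=0$ and $\theta>0$.

(iii) Let $\theta\in[0,1]$ be the product of the numbers $1-\alpha_k$ over the non-null iterations. By convexity, and because resets only increase slacks, these iterations satisfy $r^{k+1}_{\mathcal I}\ge(1-\alpha_k)r^k_{\mathcal I}$ and $r^{k+1}_{\mathcal E}=(1-\alpha_k)r^k_{\mathcal E}$. Since $c_{\mathcal I}(x^0)<r^0_{\mathcal I}$, the point $\tilde x=\theta x^0+(1-\theta)\bar x$ satisfies

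$$c_{\mathcal I}(\tilde x)<\theta r^0_{\mathcal I}\le r^*_{\mathcal I},\qquad c_{\mathcal E}(\tilde x)=\theta r^0_{\mathcal E}=r^*_{\mathcal E}.$$

The convex function $\nu^\top c$ is stationary at $x^*$, so $\nu^\top c(\tilde x)\ge\nu^\top c(x^*)=\nu^\top r^*$. This forces $\nu_{\mathcal I}=0$. Independence then gives $\nu_{\mathcal E}=0$, a contradiction. ■

## 5. Singular points that no method of the class can leave

We now consider arbitrary runs of Algorithm 1.1. The directions and step sizes may be chosen with complete knowledge of the problem, and no merit function need decrease.

**Theorem 5.1** *Let $\mathcal S\subset\mathcal I\cup\mathcal E$ and $w=\sum_{i\in\mathcal S}\nu_ic_i$, where $\nu_i>0$ for $i\in\mathcal S\cap\mathcal I$. Suppose that the vectors $\nabla c_i(x^*)$, $i\in\mathcal S$, span $\Re^n$, and that*

$$w(x^*)>0,\qquad\nabla w(x^*)=0,\qquad\nabla^2w(x^*)\prec0.\tag{5.1}$$

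*Then there are $M,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $\|x^0-x^*\|\le\epsilon$, and $y_i^0\le\epsilon$ for $i\in\mathcal S\cap\mathcal I$. Then every run of Algorithm 1.1 with (R0) satisfies $\|x^k-x^*\|\le M\epsilon$ for all $k$, and all limit points of $\{x^k\}$ are infeasible. The same holds with (R1) if $c_i(x^*)>0$ for all $i\in\mathcal S\cap\mathcal I$.*

**Proof.** Take $x^*=0$ and discard the constraints outside $\mathcal S$. We will fix a small radius $R>0$. The constants $C$ below do not depend on $R$, $\epsilon$ or the run.

For $x$ near zero and all $u$, the hypotheses give

$$\|u\|\le C\|A(x)^\top u\|,\qquad\|x\|\le C\|c(x)-c(0)\|,\qquad\|A(x)\nu\|\le C\|x\|,\tag{5.2}$$

$$\nabla^2w(x)\preceq-I/C,\qquad0\le w(0)-w(x)\le C\|x\|^2,\qquad w(x)\ge w(0)/2.\tag{5.3}$$

Every slack vector $y\ge0$ also satisfies $\|y\|\le C\nu^\top y$.

Assume inductively that $\|x^j\|\le R$ and $\|y^j\|\le R$ for all $j\le k$. For such $j$, put $u=x^{j+1}-x^j$. Steps 2 and 3 give

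$$A_j^\top u+\alpha_jr^j+\hat y-y^j=0.$$

By (5.2), $\|u\|\le C(\alpha_j+\|\hat y\|+\|y^j\|)$. Multiplying the same equation by $\nu$ and using $\nu^\top r^j\ge w(0)/2$ gives

$$\alpha_j+\|\hat y\|\le C(\|y^j\|+R\|u\|).$$

For small $R$, these two inequalities imply $\|u\|\le C\|y^j\|$, and hence $\|x^{j+1}\|\le CR$. So (5.2) and (5.3) hold along the whole step. Under the extra hypothesis for (R1), the retained inequality constraints are still violated at $x^{j+1}$. Thus $y^{j+1}=\hat y$ under either rule.

Taylor's theorem now gives

$$\|r^{j+1}-(1-\alpha_j)r^j\|\le C\|u\|^2,\qquad\nu^\top r^{j+1}\le(1-\alpha_j)\nu^\top r^j-\|u\|^2/C.$$

Consequently

$$\|r^{j+1}-r^j\|\le C(\alpha_j+\|u\|^2)\le C\nu^\top(r^j-r^{j+1}).$$

Sum over $j\le k$, substitute $\nu^\top r=w(x)+\nu^\top y$, and use (5.3). The result is

$$\|r^{k+1}-r^0\|+\|y^{k+1}\|\le C(\epsilon+\|x^{k+1}\|^2).$$

Since $c(x^{k+1})-c(0)=(r^{k+1}-r^0)-y^{k+1}+(r^0-c(0))$, it follows from (5.2) that

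$$\|x^{k+1}\|+\|y^{k+1}\|\le C(\epsilon+\|x^{k+1}\|^2)\le C\epsilon+CR\|x^{k+1}\|.$$

Fix $R$ small enough for the preceding steps and for $CR\le\frac12$. Then $\|x^{k+1}\|+\|y^{k+1}\|\le M\epsilon$ for a constant $M$, which we enlarge to cover the starting point. The choice $\epsilon_0=R/M$ closes the induction.

All limit points satisfy $w\ge w(0)/2>0$, whereas $w\le0$ at every feasible point. ■

For (1.4) and $x^*<0$, take $w=c_1-2x^*c_2$, so that $w'(x^*)=0$ and $w''=-2$. When $(a,b)=(1,5)$, we have $w(x^*)=(x^*)^2-10x^*-1$, so every $x^*\le-1$ is a trap under (R0). When $(a,b)=(-1,2)$, every $x^*\in(-1,0)$ is a trap under (R1).

More generally, the values and gradients of the dependent constraints can be prescribed.

**Corollary 5.2** *Let $a_1,\dots,a_m\in\Re^n$, not all zero, satisfy $\sum_i\nu_ia_i=0$ with $\nu>0$. Let $q\in\Re^m$ satisfy $\nu^\top q>0$. Then there is a strictly feasible system of $m$ quadratic inequalities with the following property. For every $\epsilon>0$ there is a nonempty open set of starting points from which every run of Algorithm 1.1 with (R0) satisfies*

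$$|c_i(x^k)-q_i|+\|\nabla c_i(x^k)-a_i\|\le\epsilon\qquad\text{for all }i\text{ and }k.$$

*If $q>0$, the same holds with (R1).*

**Proof.** Let $Q$ be the orthogonal projector onto the span $V$ of the $a_i$, and put $c_i(x)=q_i+a_i^\top x-\|Qx\|^2$. All $c_i$ are negative when $\|Qx\|$ is large. They depend only on $Qx$, and their gradients lie in $V$. Hence $(Qx^k,y^k)$ is a run of Algorithm 1.1 on $V$. Apply Theorem 5.1 on $V$ with $x^*=0$. ■

So under (R1), any positively dependent gradients as above, with any positive violations, can occur at a trap. No choice of directions, step sizes or merit function can replace Pareto-stationarity by stationarity for $\|\max\{c,0\}\|$ or for $\max_ic_i$. This accounts for the experiment reported in [14], and Corollary 4.5(ii) shows that a different reset removes the obstruction.

The scalar $\omega_k$ is used throughout Sections 3 and 4. For the ordinary primal-dual iteration we prove only a conditional statement, which identifies the same singular points. It bounds the multipliers through the dual residual, in the spirit of [9], and it allows exact, indefinite Hessians.

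**Proposition 5.3** *Consider a run of Algorithm 1.1 in which $(d^k,\nu^k)$ solves (1.3). Let the multipliers, now including those of the equalities, be updated by $\lambda^{k+1}=\lambda^k+\alpha_k(\nu^k-\lambda^k)$. Suppose that $\beta_1\mu e\le Y_k\lambda_{\mathcal I}^k\le\beta_2\mu e$ with $\beta_1>0$, and that $\|B_k\|\le C(1+\|\lambda^k\|)$. If $z^k\to(x^*,y^*)$ and $\sum_k\|x^{k+1}-x^k\|<\infty$, then $y^*>0$ or $(x^*,y^*)$ is singular.*

**Proof.** Put $p^k=g^k+A_k\lambda^k$ and $l_k=\|x^{k+1}-x^k\|$. By (1.3),

$$g^k+A_k\lambda^{k+1}=(1-\alpha_k)p^k-B_k(x^{k+1}-x^k).$$

Hence $\|p^{k+1}\|\le\|p^k\|+C(1+\|\lambda^k\|+\|\lambda^{k+1}\|)l_k$. If $\chi(x^*,y^*)>0$, the definition of $\chi$ gives $\|\lambda^k\|\le C(1+\|p^k\|)$ for large $k$. Then

$$(1-Cl_k)(1+\|p^{k+1}\|)\le(1+Cl_k)(1+\|p^k\|).$$

Since $\sum_kl_k<\infty$, the sequences $\{p^k\}$ and $\{\lambda^k\}$ are bounded. Now $y_i^k\ge\beta_1\mu/\lambda_i^k$ gives $y^*>0$. ■

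In conclusion, for a fixed barrier parameter and bounded iterates, keeping the linearized constraints obstructs convergence only through a failure of MFCQ for the shifted constraints. Theorem 5.1 shows that this obstruction cannot be removed within the class under (R0) or (R1), and the choice of reset determines which shifts can arise. We have not shown that every limit point is singular in case (b) when equality constraints are present and $r^*=0$, and we make no claim about local convergence rates or numerical performance.
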